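# Superlinear VC Dimension of Radial Basis Function Networks with an Arbitrary Basis Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Holden determined the Vapnik-Chervonenkis dimension of several radial basis function networks with fixed centers, and asked whether variable centers raise it to $\Omega(W\log W)$, where $W$ is the number of parameters. Schmitt proved such a bound for Gaussian units with adjustable widths. We prove it for every continuous basis function that is not an even polynomial, with no adjustable widths, whenever the number $n$ of inputs and the number $p$ of centers are polynomially related. For even polynomials the bound is false. For the linear, cubic, thin plate spline, multiquadric and inverse multiquadric functions, we show that the dimension is at least $(\frac12-o(1))\,np\log_2\min(n,p)$. For inverse multiquadrics with integer exponent and $n\ge p$, this is within a factor $2+o(1)$ of the true value.

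## 1. Radial basis function networks with variable centers

A *radial basis function network* (RBFN) with $n$ inputs and $p$ centers forms the sum

$$F(\mathbf x)=\sum_{i=1}^p\lambda_i\,\phi(\|\mathbf x-\mathbf y_i\|),\qquad \mathbf x\in\mathbf R^n, \tag{1}$$

and outputs 1 if $F(\mathbf x)\ge0$ and 0 otherwise. The norm is Euclidean, and the *basis function* $\phi:[0,\infty)\to\mathbf R$ is fixed and continuous. Both the weights $\lambda_i\in\mathbf R$ and the centers $\mathbf y_i\in\mathbf R^n$ are adjustable, so there are $W=(n+1)p$ parameters. We shall work with the *profile* $\psi(t)=\phi(\sqrt t)$, in terms of which the $i$th unit computes $\psi(\|\mathbf x-\mathbf y_i\|^2)$. Table 1 lists the basis functions studied by Anthony and Holden [2].

| Type | $\phi(r)$ | $\psi(t)$ |
|---|---|---|
| Linear | $r$ | $t^{1/2}$ |
| Cubic | $r^3$ | $t^{3/2}$ |
| Thin plate spline | $r^2\ln r$ | $\frac12t\ln t$ |
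| Multiquadric, $0<\beta<1$ | $(r^2+c^2)^\beta$ | $(t+c^2)^\beta$ |
| Inverse multiquadric, $\alpha>0$ | $(r^2+c^2)^{-\alpha}$ | $(t+c^2)^{-\alpha}$ |
| Gaussian | $\exp(-r^2/c^2)$ | $\exp(-t/c^2)$ |

Table 1: Standard basis functions and their profiles. The constants $c>0$, $\alpha$ and $\beta$ are not adjustable.

With $p$ fixed, distinct centers, the Vapnik-Chervonenkis (VC) dimension is shown in [2] to be exactly $p$ for four of these functions. For the cubic and the thin plate spline, with an affine term added, it is shown to lie between $p$ and $p+n+1$. For variable centers the same argument gives the lower bound $p$, and it is asked in [2] whether a bound of order $W\log W$ holds.

We answer this question for all continuous $\phi$. When $n$ and $p$ are polynomially related, the VC dimension is $O(W)$ if $\psi$ is a polynomial and $\Omega(W\log W)$ in every other case (Corollary 18). The main step is Theorem 14, which gives the lower bound

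$$\left(\tfrac12-o(1)\right)np\log\min(n,p) \tag{2}$$

with an error term that does not depend on $\phi$. Throughout, $\log$ is the logarithm to base 2 and $[k]=\{1,\dots,k\}$. Our lower bounds remain valid if a polynomial term or adjustable widths are added to (1), since this only enlarges the class.

## 2. The VC dimension and earlier results

### 2.1 Known bounds

**Definition 1.** *A finite set $X\subseteq\mathbf R^n$ is* shattered *by the networks (1) if every function $X\to\{0,1\}$ is computed on $X$ by one of them. The VC dimension $\mathcal V_\phi(n,p)$ is the supremum of the sizes of the shattered sets.*

This quantity is nondecreasing in $n$ and in $p$. For the Gaussian, Lee, Bartlett and Williamson [9] proved the lower bound $n(p-1)$, and the method of Karpinski and Macintyre [8] gives the upper bound $O(W^2p^2)$.

Superlinear lower bounds were first found for threshold networks, by Maass [10] and Sakurai [11]. The closest earlier work to ours is that of Schmitt [12], who obtained $\Omega(W\log p)$ for networks of local receptive field units, including Gaussian RBFNs in which each unit has its own adjustable width. He also proved linear upper bounds for certain RBFNs with one input [13]. We know of no earlier superlinear bound for any of the first five functions in Table 1.

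These earlier constructions use units that make, or approximate, a sharp decision between two regions. A unit such as $\|\mathbf x-\mathbf y\|$ or $1/(1+\|\mathbf x-\mathbf y\|^2)$ has no parameter that sharpens it, so we need another mechanism. Ours uses only the linear independence of translates of $\psi$, together with exact cancellation between units.

### 2.2 Three results that we shall use

The first result is topological. It allows us to avoid smoothness assumptions.

**Lemma 2 (Banakh, Jabłońska and Jabłoński [3, Theorem 3]).** *Let $\Gamma\subseteq\mathbf R^K$ be compact, connected, and contained in no affine hyperplane. Then the sum $\Gamma+\dots+\Gamma$ of $K$ copies of $\Gamma$ has nonempty interior.*

The other two are needed only in sections 4.3 and 4.4.

**Lemma 3 (Csikós, Kupavskii and Mustafa [4, Theorem 1]).** *For $n\ge4$, the class of unions of $k$ half-spaces in $\mathbf R^n$ has VC dimension $\Omega(nk\log k)$, with an absolute implied constant.*

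**Lemma 4 (Warren [14], in the form given by Goldberg and Jerrum [6]).** *If $k\ge W$, then $k$ real polynomials of degree at most $g\ge1$ in $W$ variables take at most $(8egk/W)^W$ sign vectors in $\{-1,0,1\}^k$.*

## 3. Additive networks

We carry out the construction in a model that involves no geometry, and transfer it to RBFNs in section 4.

### 3.1 Notation and definitions

Fix $\delta>0$ and let $J=(-\delta,\delta)$. The letters $\sigma$ and $\tau$ denote continuous functions from $\mathbf R$ to $\mathbf R$. We write $\Delta_h\tau(t)=\tau(t+h)-\tau(t)$, and $\mathbf 1_C$ for the indicator function of a set $C$.

**Definition 5.** *Let $\Omega=\Omega_1\times\dots\times\Omega_r$ be a product of nonempty finite sets. A* $\tau$-unit *on $\Omega$ is a function*

$$\omega\mapsto\tau\big(w_1(\omega_1)+\dots+w_r(\omega_r)\big),$$

*where the maps $w_i:\Omega_i\to J$ are arbitrary. We say that $\Omega$ is* $\tau$-shattered with $P$ units *if, for every $\chi:\Omega\to\{-1,1\}$, some linear combination $F$ of at most $P$ such units satisfies $\chi F>0$ throughout $\Omega$.*

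**Definition 6.** *The* rank *of $\tau$ is the dimension of the span of the functions $b\mapsto\tau(b+a)$ on $J$, as $a$ ranges over $J$. An* exponential polynomial *is a finite sum $\sum_jQ_j(t)e^{\mu_jt}$, where the $Q_j$ are complex polynomials and the $\mu_j$ are complex numbers.*

The exponential polynomials are the solutions of nontrivial homogeneous linear differential equations with constant coefficients. They include the ordinary polynomials.

### 3.2 Functions of large rank

The next lemma is a local variant of the classical description of finite-dimensional translation-invariant spaces; see Anselone and Korevaar [1].

**Lemma 7.** *Suppose that $\sigma$ does not agree with an exponential polynomial on $J$. Let $K\ge1$ and $l\ge0$ be integers. Then $\Delta_h^l\sigma$ has rank greater than $K$ for all sufficiently small $h>0$.*

**Proof.** Suppose that the rank is at most $K$ along a sequence $h\to0$. Let $\eta$ be smooth, with compact support in $(-\delta/2,\delta/2)$, and let $g=\sigma*\eta$. For $|a|<\delta/2$, the function $b\mapsto\Delta_h^lg(b+a)$ on $J$ is a pointwise limit of members of the span that defines the rank of $\Delta_h^l\sigma$. That span is finite-dimensional, so it contains the limit. Hence

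$$\det\big[\Delta_h^lg(b_i+a_j)\big]_{i,j=0}^K=0\qquad(b_i\in J,\ |a_j|<\delta/2).$$

Divide every entry by $h^l$ and let $h\to0$. Then differentiate $j$ times with respect to $a_j$, for each $j$, and put all $a_j=0$. We obtain $\det[g^{(l+j)}(b_i)]=0$ for all $b_0,\dots,b_K\in J$. Therefore $\sum_jc_jg^{(l+j)}=0$ on $J$ for some unit vector $(c_0,\dots,c_K)$.

Now let $\eta$ run through an approximate identity, and pass to a subsequence along which these unit vectors converge. In the limit, $\sigma$ satisfies a nontrivial equation $\sum_jc_j\sigma^{(l+j)}=0$ on $J$ in the sense of distributions. Every distributional solution of such an equation is an exponential polynomial, which is a contradiction. ∎

**Lemma 8.** *If $\tau$ has rank greater than $K$, there are $a_1,\dots,a_K\in J$ with the following property. For every $\xi\in\{-1,1\}^K$ there are $b_1,b_1',\dots,b_K,b_K'\in J$ such that*

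$$g(a)=\sum_{k=1}^K\big(\tau(b_k+a)-\tau(b_k'+a)\big)$$

*satisfies $\xi_r\,g(a_r)>0$ for all $r\in[K]$.*

**Proof.** Choose the $a_r$ so that $1,\tau(\cdot+a_1),\dots,\tau(\cdot+a_K)$ are linearly independent on $J$. The curve $b\mapsto(\tau(b+a_r))_{r\in[K]}$ then contains $K+1$ affinely independent points. So does the image $\Gamma$ of some compact subinterval of $J$. By Lemma 2, the $K$-fold sum $S$ of $\Gamma$ has nonempty interior. Thus $S-S$ is a neighborhood of the origin, and it meets every open orthant. ∎

The next lemma will be used to remove unwanted terms.

**Lemma 9.** *Let $\tau$ have rank greater than 2, and let $Z$ and $Y$ be nonempty finite sets. For any $C\subseteq Z$ and $f:Y\to\mathbf R$, the function $(z,v)\mapsto\mathbf 1_C(z)f(v)$ is a linear combination of four $\tau$-units on $Z\times Y$. Consequently every real function on $Z\times Y$ is a linear combination of $4|Z|$ such units.*

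**Proof.** There are $a_1,a_2\in J$ for which $\tau(\cdot+a_1)-\tau(\cdot+a_2)$ is not constant on $J$. Hence there are $b,b'\in J$ for which $\theta(a)=\tau(b+a)-\tau(b'+a)$ is not constant on $J$. Let $w$ equal $b$ on $C$ and $b'$ elsewhere. For any $a:Y\to J$,

$$\tau(w(z)+a(v))-\tau(b'+a(v))=\mathbf 1_C(z)\,\theta(a(v)).$$

Since $\theta(J)$ is an interval of positive length, we can write $f(v)=\Lambda\big(\theta(a(v))-\theta(a'(v))\big)$ for a large constant $\Lambda$ and suitable $a,a':Y\to J$. This uses four units. For the last assertion, let $C$ run through the singletons. ∎

### 3.3 Storing many labels in one weight

As in Maass [10], part of the input will select a weight, and that weight will encode several labels. The difficulty lies in decoding them. Lemma 8 supplies a decoder, but the decoder has $2K$ terms and we can afford only about one unit for it.

We therefore let a single unit compute the different terms at different inputs. These inputs lie on the $K$ lines through a point $\mathbf u$ of a finite plane, with $\mathbf u$ itself omitted. Modulo the indicators of whole lines, each punctured line is equivalent to $-\mathbf 1_{\{\mathbf u\}}$, so all the terms accumulate at $\mathbf u$. Whole lines can be cancelled cheaply, because there are far fewer of them than there are points.

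Giving each coordinate many disjoint "recovery sets" in this way is a standard device in coding theory, used for batch codes [7] and for private information retrieval [5]. Here we apply it to the outputs of nonlinear units.

**Proposition 10.** *Let $q$ be prime, let $d,s\ge1$ be integers, and suppose that $K=2^s\le q$. Let $Z=[d]\times[s]\times\mathbf F_q^2$, regarded as a single factor, and let $Y$ be any nonempty finite set. If $\tau$ has rank greater than $K$, then $Z\times Y$ is $\tau$-shattered with*

$$P_0=dq^2+4(dsKq+sq^2) \tag{3}$$

*units.*

**Proof.** Index the $K$ numbers provided by Lemma 8 as $a_\varepsilon$, where $\varepsilon\in\{-1,1\}^s$. For each $j\in[s]$, that lemma gives $b_{jk},b'_{jk}\in J$ such that the functions

$$\theta_{jk}(a)=\tau(b_{jk}+a)-\tau(b'_{jk}+a),\qquad g_j=\sum_{k=1}^K\theta_{jk}$$

satisfy

$$-\varepsilon_j\,g_j(a_\varepsilon)>0\qquad\text{for all }\varepsilon\in\{-1,1\}^s. \tag{4}$$

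Fix $K$ distinct directions in the affine plane $\mathbf F_q^2$, and let $\ell_k(\mathbf u)$ be the line through $\mathbf u$ in the $k$th direction. We call the following subsets of $Z$ *checks*:

- the $dsKq$ sets $\{i\}\times\{j\}\times\ell$, where $\ell$ is a line in one of the chosen directions;
- the $sq^2$ sets $[d]\times\{j\}\times\{\mathbf u\}$.

Let $E\subseteq\mathbf R^Z$ be the span of their indicators.

For $(i,\mathbf u)\in[d]\times\mathbf F_q^2$, define $w_{i,\mathbf u}:Z\to J$ by

$$w_{i,\mathbf u}(i',j,\mathbf u')=\begin{cases}b_{jk}&\text{if }\mathbf u'\in\ell_k(\mathbf u)\setminus\{\mathbf u\}\text{ and }i'=i,\\ b'_{jk}&\text{if }\mathbf u'\in\ell_k(\mathbf u)\setminus\{\mathbf u\}\text{ and }i'\ne i,\\ 0&\text{otherwise.}\end{cases}$$

This is well defined because the punctured lines through $\mathbf u$ are disjoint. Let $w'_{\mathbf u}$ be defined in the same way, but with $b'_{jk}$ in both of the first two cases. For each $a\in J$ we have the following identity between functions on $Z$:

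$$\tau(w_{i,\mathbf u}+a)=\tau(w'_{\mathbf u}+a)+\sum_{j=1}^s\sum_{k=1}^K\theta_{jk}(a)\Big(\mathbf 1_{\{i\}\times\{j\}\times\ell_k(\mathbf u)}-\mathbf 1_{\{(i,j,\mathbf u)\}}\Big).$$

The first term on the right does not depend on $i'$, so it is a combination of indicators of checks of the second kind. It follows that

$$\tau(w_{i,\mathbf u}+a)\equiv-\sum_{j=1}^sg_j(a)\,\mathbf 1_{\{(i,j,\mathbf u)\}}\pmod E. \tag{5}$$

Now let $\chi:Z\times Y\to\{-1,1\}$ be given. Put $a_{i,\mathbf u}(v)=a_\varepsilon$, where $\varepsilon_j=\chi((i,j,\mathbf u),v)$ for $j\in[s]$, and form the sum of $dq^2$ units

$$G(z,v)=\sum_{i,\mathbf u}\tau\big(w_{i,\mathbf u}(z)+a_{i,\mathbf u}(v)\big).$$

Applying (5) separately for each $v$, we find functions $f_C:Y\to\mathbf R$, one for each check $C$, such that

$$G(z,v)-\sum_C\mathbf 1_C(z)f_C(v)=-g_j\big(a_{i,\mathbf u}(v)\big)\qquad\text{for all }z=(i,j,\mathbf u)\text{ and }v.$$

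By (4), the right side is nonzero and has the sign $\chi(z,v)$. By Lemma 9, each check costs four units, so the left side is a combination of $P_0$ units. ∎

When $s$ is small compared with $d$ and with $q/K$, we have $P_0\approx|Z|/s$. Each unit then accounts for about $s$ labels for each element of $Y$.

### 3.4 Increasing the number of units

The elements of $Z$ will become input coordinates, so Proposition 10 alone is useful only when there are more inputs than units. The next result multiplies the size of the shattered set by $m^D$ at a cost of only $mD$ further coordinates.

**Proposition 11.** *Let $m,D\ge1$ be integers and let $0<h<\delta$. Suppose that $\Delta_h^l\sigma$ has rank greater than 2 for $0\le l\le D$, and that $Z\times Y$ is $\Delta_h^D\sigma$-shattered with $P$ units. Then the product $Z\times Y\times[m]^D$, which has $D+2$ factors, is $\sigma$-shattered with*

$$m^DP+4|Z|\big((m+1)^D-m^D\big) \tag{6}$$

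*units.*

**Proof.** We first describe a single step. Let $\Omega$ be a product set on which every real function is a combination of $I$ $\tau$-units. Let $F_1,\dots,F_m$ each be a combination of $P'$ $\Delta_h\tau$-units on $\Omega$. We claim that

$$(\omega,i')\mapsto F_{i'}(\omega)\ \text{ is a combination of }mP'+I\ \ \tau\text{-units on }\Omega\times[m]. \tag{7}$$

Indeed, replace each unit $\Delta_h\tau(w(\omega))$ occurring in $F_i$ by the $\tau$-unit

$$\tau\big(w(\omega)+h\mathbf 1_{\{i\}}(i')\big)=\mathbf 1_{\{i\}}(i')\,\Delta_h\tau(w(\omega))+\tau(w(\omega)),$$

keeping its coefficient. The sum of these $mP'$ terms is $F_{i'}(\omega)+R(\omega)$, where $R$ does not depend on $i'$. We subtract $R$ using $I$ units with weight zero on the new factor. This proves (7).

Write $\Omega^{(k)}=Z\times Y\times[m]^k$ and $I_k=4|Z|(m+1)^k$. Whenever $l+k\le D$, every real function on $\Omega^{(k)}$ is a combination of $I_k$ $\Delta_h^l\sigma$-units. For $k=0$ this is Lemma 9. The step from $k$ to $k+1$ is (7) with $\tau=\Delta_h^l\sigma$ and $P'=I=I_k$.

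Now suppose that $k<D$ and that $\Omega^{(k)}$ is $\Delta_h^{D-k}\sigma$-shattered with $Q_k$ units. Applying (7) with $\tau=\Delta_h^{D-k-1}\sigma$ shows that $\Omega^{(k+1)}$ is $\tau$-shattered with $Q_{k+1}=mQ_k+I_k$ units. Starting from $Q_0=P$, this recurrence gives the value (6) for $Q_D$. ∎

## 4. The VC dimension of RBFNs

### 4.1 From additive networks to RBFNs

**Lemma 12.** *Let $t_0>0$ and $\sigma(t)=\psi(\max(t_0+t,0))$. Suppose that $\Omega=\Omega_1\times\dots\times\Omega_r$, that $\sum_i|\Omega_i|=\nu-1$, and that $\delta\le t_0/\nu$. Then there is an injection*

$$\mathbf x:\Omega\to\{\mathbf x\in\mathbf R^\nu:\ \|\mathbf x\|^2=t_0/2,\ x_\nu=0\}$$

*such that every $\sigma$-unit on $\Omega$ equals $\omega\mapsto\psi(\|\mathbf x(\omega)-\mathbf y\|^2)$ for some $\mathbf y\in\mathbf R^\nu$.*

**Proof.** Index the first $\nu-1$ coordinates by the disjoint union of the $\Omega_i$, and put $\kappa=\sqrt{t_0/(2r)}$. Let $\mathbf x(\omega)$ have the entry $\kappa$ in positions $\omega_1,\dots,\omega_r$ and zero elsewhere.

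Given a unit, let $\mathbf y$ have the entry $-w_i(z)/(2\kappa)$ in position $z\in\Omega_i$. The squares of these entries sum to at most $\nu r\delta^2/(2t_0)\le t_0/2$. We may therefore choose $y_\nu\ge0$ so that $\|\mathbf y\|^2=t_0/2$. Then

$$\|\mathbf x(\omega)-\mathbf y\|^2=t_0+w_1(\omega_1)+\dots+w_r(\omega_r),$$

as required. ∎

If $\psi$ behaves well at infinity, there is a second way to enlarge a shattered set, which is to place copies of it far apart. Some care is needed, since $\psi$ may be unbounded.

**Lemma 13.** *Suppose that $\psi\in C^2(0,\infty)$, that $\psi''(t)\to0$ as $t\to\infty$, and that $\psi$ is not affine on $(R^2,\infty)$. Let $X$ be a finite subset of $\{\mathbf x\in\mathbf R^\nu:\|\mathbf x\|=R,\ x_\nu=0\}$ on which the sums (1) with $P$ centers take every sign pattern in $\{-1,1\}^X$. Then, for every integer $A\ge1$,*

$$\mathcal V_\phi\big(\nu+1,A(P+7)\big)\ge A|X|.$$

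**Proof.** Fix a sign pattern and a sum $F$ that realizes it. Put

$$M_0=\sum_i\lambda_i,\qquad M_1(\mathbf x)=\sum_i\lambda_i\|\mathbf x-\mathbf y_i\|^2.$$

We shall add seven units so that $M_0$ and $M_1$ vanish on $X$ while the signs of $F$ are preserved.

On $X$, the function $M_1$ is a constant plus $\langle\mathbf z,\mathbf x\rangle$, for some $\mathbf z$. If $t>R^2$ and $\epsilon\ge0$ is small, there is a center $\mathbf y$ with $\|\mathbf x-\mathbf y\|^2=t+\epsilon\langle\mathbf z,\mathbf x\rangle$ on $X$. To obtain it, take the first $\nu-1$ coordinates from $-\epsilon\mathbf z/2$, and choose the last so that $\|\mathbf y\|^2=t-R^2$.

Choose $t_1,t_2>R^2$ with $\psi'(t_1)\ne\psi'(t_2)$. Then choose $\gamma_1,\gamma_2$ with $\gamma_1+\gamma_2=-1$ and $\gamma_1\psi'(t_1)+\gamma_2\psi'(t_2)=0$. Add to $F$ the four units whose sum on $X$ is

$$\sum_{j=1}^2\frac{\gamma_j}{\epsilon}\Big(\psi\big(t_j+\epsilon\langle\mathbf z,\mathbf x\rangle\big)-\psi(t_j)\Big).$$

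This makes $M_1$ constant on $X$. The added sum tends to zero as $\epsilon\to0$, so for small $\epsilon>0$ no sign changes.

The functions $1$, $t$ and $\psi(t)$ are linearly independent on $(R^2,\infty)$. Hence three further units, each constant on $X$, can be weighted so as to make $M_0=M_1=0$ without changing $F$ on $X$.

For the enlarged network and $\mathbf x\in X$, Taylor's theorem gives

$$\sum_i\lambda_i\psi\big(T+\|\mathbf x-\mathbf y_i\|^2\big)=M_0\psi(T)+M_1(\mathbf x)\psi'(T)+O\Big(\sup_{t\ge T}|\psi''(t)|\Big)\longrightarrow0 \tag{8}$$

as $T\to\infty$.

Fix one such network for each of the finitely many patterns on $X$, and consider the set $X\times\{H,2H,\dots,AH\}\subseteq\mathbf R^{\nu+1}$. Given a pattern on this set, translate the appropriate network to each of the $A$ levels and add the results. The effect of one level on another is given by (8) with $T\ge H^2$. A single sufficiently large $H$ therefore works for all patterns. ∎

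### 4.2 The main theorem

**Theorem 14.** *Let $\phi$ be continuous, and suppose that its profile $\psi$ is not an exponential polynomial. Assume that at least one of the following holds:*

*(a) $n\ge(\log p)^4$;*

*(b) $\psi\in C^2(0,\infty)$ and $\psi''(t)\to0$ as $t\to\infty$.*

*Then*

$$\mathcal V_\phi(n,p)\ge\left(\tfrac12-o(1)\right)np\log\min(n,p),$$

*where the term $o(1)$ depends only on $\min(n,p)$ and tends to zero as $\min(n,p)\to\infty$.*

**Proof.** There is a point $t_0>0$ in no neighborhood of which $\psi$ is an exponential polynomial. Otherwise $\psi$ would be analytic on $(0,\infty)$, and would equal a single exponential polynomial by analytic continuation. Define $\sigma$ as in Lemma 12 and take any $\delta$ with $0<\delta\le t_0/n$. Then Lemma 7 applies to $\sigma$.

Put $N=\min(n,p)$ and $L=\log N$, and assume that $N$ exceeds a large absolute constant. By Bertrand's postulate there is a prime $q$ with

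$$\frac{\sqrt N}{2L^4}\le q\le\frac{\sqrt N}{L^4}.$$

Let

$$s=\lfloor\log(q/L^2)\rfloor,\qquad K=2^s,\qquad d=\lceil L^2\rceil,$$

and let $Z$ and $P_0$ be as in Proposition 10. We have $s=(\frac12-o(1))L$, $s\le L$ and $K\le q/L^2$, so that

$$dq^2\le P_0=dq^2\left(1+\frac{4sK}{q}+\frac{4s}{d}\right)\le dq^2\left(1+\frac8L\right).$$

Since $|Z|=dsq^2$, it follows that

$$\frac{|Z|}{P_0}=\left(\tfrac12-o(1)\right)L,\qquad |Z|\le LP_0,\qquad |Z|\le\frac{2N}{L^5},\qquad P_0\le\frac{4N}{L^6}. \tag{9}$$

*Case (a).* Let $A=p/((1+8/L)P_0)$, so that $L^6/8\le A\le p/2$. Let $D$ be the least positive integer with $A^{1/D}\le n^{2/3}$, and let $m=\lfloor A^{1/D}\rfloor$. Then $D\le\log p\le n^{1/4}$, and hence $mD\le n^{11/12}$.

If $D=1$, then $m=\lfloor A\rfloor\ge L^2$. If $D\ge2$, the minimality of $D$ gives $A^{1/D}>n^{1/3}$, so $D/m\le2n^{-1/12}$. In both cases $D/m\le L^{-2}$, and therefore

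$$m^D\le A<(m+1)^D\le m^D(1+2/L^2). \tag{10}$$

Take $|Y|=n-1-|Z|-mD=(1-o(1))n$. By Lemma 7 there is $h\in(0,\delta)$ such that $\Delta_h^l\sigma$ has rank greater than $K$ for all $0\le l\le D$. Apply Proposition 10 with $\tau=\Delta_h^D\sigma$, and then Proposition 11. By (9) and (10), the set $Z\times Y\times[m]^D$ is $\sigma$-shattered with at most

$$m^D\left(P_0+\frac{8|Z|}{L^2}\right)\le AP_0\left(1+\frac8L\right)=p$$

units. Lemma 12, with $\nu=n$, now gives

$$\mathcal V_\phi(n,p)\ge|Z|\,|Y|\,m^D=(1-o(1))\,np\,\frac{|Z|}{P_0}=\left(\tfrac12-o(1)\right)npL.$$

*Case (b).* Take $|Y|=n-2-|Z|=(1-o(1))n$. By Lemma 7 with $l=0$, the rank of $\sigma$ exceeds $K$. Proposition 10 and Lemma 12, with $\nu=n-1$, give a set $X$ of $|Z||Y|$ points that satisfies the hypothesis of Lemma 13 with $P=P_0$ and $R^2=t_0/2$. By the choice of $t_0$, the profile is not affine on $(R^2,\infty)$.

Let $A=\lfloor p/(P_0+7)\rfloor$. Both $P_0$ and $p/P_0$ tend to infinity with $N$, so $A=(1-o(1))p/P_0$. Lemma 13 and (9) give

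$$\mathcal V_\phi(n,p)\ge A\,|Z|\,|Y|=\left(\tfrac12-o(1)\right)npL.$$

None of the numerical estimates involved $\phi$. ∎

In case (a), the shattered points are vertices of a cube $\{0,\kappa\}^n$, and $\delta$ may be as small as we please. The bound therefore holds even if all the centers are confined to an arbitrarily small ball about one suitable point. With the centers held fixed, the VC dimension is at most $p$.

**Corollary 15.** *For the linear, cubic, thin plate spline, multiquadric and inverse multiquadric basis functions, $\mathcal V_\phi(n,p)$ is bounded below by (2) as $\min(n,p)\to\infty$, with no relation required between $n$ and $p$.*

**Proof.** None of these five profiles extends to an entire function, so none is an exponential polynomial. Each satisfies condition (b). ∎

### 4.3 Exponential polynomials

An exponential polynomial has bounded rank, so the construction of section 3 gives no superlinear bound for it. This class contains the Gaussian profile. It can be handled by a short reduction to Lemma 3, and in this case the logarithmic factor is due to [4].

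**Proposition 16.** *If $\psi$ is an exponential polynomial but not a polynomial, there is a constant $c_\phi>0$ such that $\mathcal V_\phi(n,p)\ge c_\phi\,np\log p$ for all $n\ge5$ and all $p$ exceeding a constant that depends only on $\phi$.*

**Proof.** Let $U$ be the real span of the translates $\psi(\cdot+u)$, $u\ge0$, on $[0,\infty)$. It has finite dimension $r$ and is closed under differentiation. For $\xi\in U$ and $\mathbf x,\mathbf y\in\mathbf R^{n-1}$, the function $\xi(\|\mathbf x-\mathbf y\|^2)$ is computed at the input $(\mathbf x,0)$ by $r$ units with centers of the form $(\mathbf y,\sqrt u)$.

Since $\psi$ is not a polynomial, differentiation is not nilpotent on $U$. It therefore has a nonzero eigenvalue $\mu=\mu_1+i\mu_2$, and $U$ contains the real and imaginary parts of $e^{\mu t}$.

Suppose that $\mu_2\ne0$. For each real $y$, the space $U$ contains $e^{\mu_1t}\cos(\mu_2t-\mu_2y^2)$. On a coordinate axis, $r$ units can thus produce the sign of $\cos(\mu_2x^2-2\mu_2xy)$. By Kronecker's theorem, varying $y$ gives every sign pattern on any finite set of rationally independent points $x$. So the VC dimension is infinite.

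Suppose that $\mu_2=0$. Up to the positive factor $e^{\mu_1\|\mathbf x\|^2}$, a network with $p$ centers can compute any linear combination of $\lfloor p/r\rfloor$ functions $e^{\langle\mathbf z,\mathbf x\rangle}$ on $\mathbf R^{n-1}$. On a finite set, and for large $T$, the function

$$\sum_{i=1}^ke^{T(\langle\mathbf z_i,\mathbf x\rangle-\theta_i)}-\frac12$$

is positive on the union of the half-spaces $\langle\mathbf z_i,\mathbf x\rangle\ge\theta_i$ and negative elsewhere. Now apply Lemma 3 with $k=\lfloor p/r\rfloor-1$. ∎

### 4.4 Sharpness

For comparison with the lower bounds, we record two upper bounds obtained by the standard counting argument of [6].

**Proposition 17.** *If $\psi$ is a polynomial, then $\mathcal V_\phi(n,p)=O(W)$. If $\psi$ is a rational function, then $\mathcal V_\phi(n,p)\le(1+o(1))W\log p$ as $p\to\infty$, uniformly in $n$.*

**Proof.** Suppose that $uW$ points are shattered, where $u\ge1$. Suppose also that, at each input, the sign of (1) is that of a polynomial of degree at most $g$ in the $W$ parameters. Then Lemma 4 gives $2^u\le8egu$.

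If $\psi$ is a polynomial, we may take $g$ to be a constant, so $u=O(1)$.

If $\psi=Q_1/Q_2$ in lowest terms, continuity allows us to assume that $Q_2>0$ on $[0,\infty)$. Multiplying (1) by $\prod_iQ_2(\|\mathbf x-\mathbf y_i\|^2)$ preserves its sign and yields a polynomial of degree $g=O(p)$. Hence $u\le(1+o(1))\log p$. ∎

**Corollary 18.** *Let $\phi$ be continuous, fix $0<\epsilon\le1$, and let $p\to\infty$ with $p^\epsilon\le n\le p^{1/\epsilon}$. If $\phi$ is an even polynomial, then $\mathcal V_\phi(n,p)=O(W)$. Otherwise*

$$\mathcal V_\phi(n,p)=\Omega(W\log W).$$

**Proof.** The function $\phi$ is an even polynomial exactly when $\psi$ is a polynomial, and then Proposition 17 applies. In the stated range, $\log\min(n,p)$, $\log p$ and $\log W$ have the same order, and condition (a) holds for large $p$. Every remaining $\phi$ is therefore covered by Theorem 14 or Proposition 16. ∎

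**Corollary 19.** *Suppose that $\psi$ is rational but not a polynomial, as it is for the inverse multiquadric with integer $\alpha$. For each fixed $\epsilon>0$, we have $\mathcal V_\phi(n,p)=\Theta(W\log p)$ as $p\to\infty$ with $n\ge p^\epsilon$. For $n\ge p$,*

$$\left(\tfrac12-o(1)\right)W\log p\ \le\ \mathcal V_\phi(n,p)\ \le\ (1+o(1))\,W\log p.$$

**Proof.** The profile has a pole in the complex plane, so it is not an exponential polynomial. Apply Theorem 14(a) and Proposition 17. ∎

## 5. Conclusion

When the centers of an RBFN are fixed, its VC dimension is at most its number of parameters. We have shown that this fails by a logarithmic factor once the centers may move, provided that $n$ and $p$ are polynomially related. The only continuous exceptions are the even polynomials. In particular, the question of Anthony and Holden about $\Omega(W\log W)$ lower bounds has a positive answer for each of the six basis functions that they considered. For inverse multiquadrics with integer exponent, the order of the VC dimension is now determined whenever $n\ge p^\epsilon$.

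Three questions remain open. First, for fixed $n$ our bound for the first five functions in Table 1 is linear in $p$, and we do not know whether $\log\min(n,p)$ can be replaced by $\log p$. Second, Corollary 19 leaves a factor of 2 undetermined. In our construction it arises because a plane with $q^2$ points has only about $q$ directions. Third, we have not improved the known upper bounds for profiles that are not rational, and it would be interesting to know whether $O(W\log W)$ holds for every function in Table 1.

## References

[1] P. M. Anselone and J. Korevaar, "Translation Invariant Subspaces of Finite Dimension," *Proceedings of the American Mathematical Society*, **15** (1964) 747–752.

[2] M. Anthony and S. B. Holden, "Quantifying Generalization in Linearly Weighted Neural Networks," *Complex Systems*, **8** (1994) 91–114.

[3] T. Banakh, E. Jabłońska, and W. Jabłoński, "The Continuity of Additive and Convex Functions, Which Are Upper Bounded on Non-flat Continua in $\mathbf R^n$," arXiv:1805.01997 (2018).

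[4] M. Csikós, A. Kupavskii, and N. H. Mustafa, "Optimal Bounds on the VC-dimension," arXiv:1807.07924 (2018). Journal version: "Tight Lower Bounds on the VC-dimension of Geometric Set Systems," *Journal of Machine Learning Research*, **20** (2019).

[5] A. Fazeli, A. Vardy, and E. Yaakobi, "Codes for Distributed PIR with Low Storage Overhead," in *Proceedings of the IEEE International Symposium on Information Theory* (2015).

[6] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers," *Machine Learning*, **18** (1995) 131–148.

[7] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Batch Codes and Their Applications," in *Proceedings of the 36th Annual ACM Symposium on Theory of Computing* (2004).

[8] M. Karpinski and A. Macintyre, "Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks," *Journal of Computer and System Sciences*, **54** (1997) 169–176.

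[9] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "Lower Bounds on the VC-Dimension of Smoothly Parametrized Function Classes," pages 362–367 in *Proceedings of the Seventh Annual Workshop on Computational Learning Theory* (New York: ACM Press, 1994).

[10] W. Maass, "Neural Nets with Superlinear VC-Dimension," *Neural Computation*, **6** (1994) 877–884.

[11] A. Sakurai, "Tighter Bounds of the VC-Dimension of Three-Layer Networks," in *Proceedings of the World Congress on Neural Networks* (1993).

[12] M. Schmitt, "Neural Networks with Local Receptive Fields and Superlinear VC Dimension," *Neural Computation*, **14** (2002) 919–956.

[13] M. Schmitt, "Descartes' Rule of Signs for Radial Basis Function Neural Networks," *Neural Computation*, **14** (2002), doi:10.1162/089976602760805386.

[14] H. E. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds," *Transactions of the American Mathematical Society*, **133** (1968) 167–178.
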